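# Coordinate Descent for Fractional Minimization: Global Certificates and Their Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a ratio in $n$ variables whose numerator is a smooth convex function plus a separable convex function, and whose denominator is an arbitrary positive convex function, bounded on the initial level set. Coordinate Descent (CD) with exact one-dimensional solves was proposed for this problem because its fixed points are stronger than critical points. We determine how much stronger they are, and whether another method can do better. Our measure is a dilation factor $\kappa$ that interpolates between global optimality for the proximal model ($\kappa=1$) and directional stationarity ($\kappa=\infty$). CD attains $\kappa=n$ with no smoothness of the denominator. When the denominator is given by an oracle, no randomized algorithm attains $\kappa=o(n/\log n)$ with polynomially many subgradients and exact line searches. The $\mathcal O(n/\epsilon)$ calls that CD needs to reduce the coordinate-wise gap to $\epsilon$ are also optimal, unless $\epsilon$ is exponentially small in $n$. Finally, when the numerator is smooth and at least $\epsilon$, we give a method that attains $\kappa=\mathcal O(n)$ at accuracy $\epsilon$, with constant probability, in $\mathcal O(1/\epsilon)$ subgradient calls. This count does not depend on the dimension.

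## 1. Introduction

Ratios of convex functions arise in sparse recovery, component analysis and nonlinear eigenvalue problems. Their global minimization is intractable in general, so algorithms are compared by the kind of stationary point they reach and by the cost of reaching it. This paper concerns the convex-convex Fractional Minimization Problem (FMP)

$$F^\star\triangleq\inf_{x\in\mathbb R^n}F(x),\qquad F(x)\triangleq\frac{f(x)+h(x)}{g(x)}.\tag{1}$$

Unless stated otherwise, we assume the following.

***(A-i)*** $f+h\ge0$, and $g:\mathbb R^n\to(0,\infty)$ is convex.

***(A-ii)*** $f$ is convex and differentiable. There are $c_1,\dots,c_n>0$ such that

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|_c^2\tag{2}$$

for all $x$ and all $d$ with at most $k$ nonzero entries. Here $k$ is the block size, and $k=1$ for ordinary CD.

***(A-iii)*** $h(x)=\sum_ih_i(x_i)$, with each $h_i$ proper, closed and convex.

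***(A-iv)*** For the starting point $x^0\in\operatorname{dom}h$, we have $g\le\bar g$ on $\{x:F(x)\le F(x^0)\}$. We write $\Lambda$ for an upper bound on $\bar g\,(F(x^0)-F^\star)$.

Yuan (2022) introduced two CD methods for (1). They keep the denominator intact and solve a non-convex one-dimensional subproblem globally. Under a *locally bounded non-convexity* condition, he showed that their fixed points satisfy a global quadratic lower bound and are directionally stationary. The condition places a tangent quadratic above $g$ at the point in question. It therefore forces $g$ to be differentiable there, and its constant can be arbitrarily large.

Two questions remain. What does a coordinate-wise point certify for a general convex denominator? Can another algorithm certify more, or certify as much at a lower cost?

**Contributions.**

***(i)*** We define gaps $\mathcal G_\kappa$, $1\le\kappa\le\infty$. For finite $\kappa$, a small gap gives a lower bound on $F$ that holds on the whole space. CD reaches $\mathcal G_n\le\epsilon$ in expectation in $n\Lambda/\epsilon$ steps, and blocks of size $k$ give $\kappa=n/k$ (Theorems 5.4 and 5.5).

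***(ii)*** An algorithm that makes $Q$ oracle calls, each revealing $g$ on a $k$-dimensional affine subspace, can guarantee only $\kappa=\Omega(n/(k+\log Q))$. If $h$ may be a Euclidean norm, which is not separable, then exponentially many line searches are needed for every finite $\kappa$ (Theorem 5.7).

***(iii)*** Reducing the coordinate-wise gap to $\epsilon$ takes $\Omega(n\Lambda/\epsilon)$ calls when $500\le\Lambda/\epsilon\le2^{n/400}$, even with subgradients and arbitrary lines. This matches CD (Theorem 5.8).

***(iv)*** If $h=0$, $\nabla f$ is Lipschitz and $\epsilon\le\inf f$, a randomized subgradient method reaches $\mathcal G_{\mathcal O(n)}\le\epsilon$ with constant probability in $\mathcal O(\Lambda/\epsilon)$ calls (Theorem 5.6). In this case a certificate within a logarithmic factor of the strongest attainable one costs the same order as the standard bound for a critical point.

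**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|d\|_c^2=\sum_ic_id_i^2$, and $e_i$ is the $i$-th coordinate vector. The vector $d_B$ agrees with $d$ on $B$ and is zero elsewhere. We write $a^+=\max(a,0)$. The directional derivative is $g'(x;d)$, and $\partial_\eta$ is the $\eta$-subdifferential.

## 2. Applications

Both models below are taken from Yuan (2022). A constant $\gamma_2>0$ keeps their denominators positive.

• **Application I: Sparse Recovery.** The problem is

$$\min_{\|x\|_\infty\le\vartheta}\ \frac{\frac12\|Gx-b\|^2+\gamma\|x\|_1}{\gamma\sum_{j\le\nu}|x_{[j]}|+\gamma_2},$$

where $x_{[j]}$ is the $j$-th largest entry in magnitude. The denominator has $2^\nu\binom n\nu$ affine pieces. It is non-differentiable at every point with fewer than $\nu$ nonzero entries. Theorems 5.4 and 5.5 cover these points without enumerating the pieces.

• **Application II: $\ell_p$ Norm Eigenvalue Problem.** The problem is

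$$\min_x\ \frac{x^TPx+\gamma_1}{\|Gx\|_p+\gamma_2},\qquad P\succ0,\quad\gamma_1>0.$$

Theorem 5.6 applies for every $p\ge1$, including the non-smooth case $p=1$. An oracle call costs one product with $G$ and one with $G^T$.

## 3. Related Work

***(i)*** *Critical points.* The proximal gradient-subgradient algorithm (Zhang & Li, 2022) linearizes $g$ in the parametric problem of Dinkelbach (1967). It controls one subgradient of $g$ at the current point.

***(ii)*** *Directional points.* Pang et al. (2017) and Boţ et al. (2022) control all subgradients by examining the nearly active pieces of a finite maximum. Beck & Hallak (2020) test stationarity along positive spanning sets of feasible directions, which is the infinitesimal version of the idea in Theorem 5.4. For general Lipschitz functions, even approaching an approximately stationary point is intractable (Kornowski & Shamir, 2022).

***(iii)*** *Coordinate-wise points.* The closest works are Yuan (2021; 2022), whose global inequalities depend on a non-convexity constant of $g$. Chen et al. (2019) give global bounds for blockwise local minimizers under a decomposition assumption on the objective. Averaging over random blocks is standard in convex CD (Nesterov, 2012).

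***(iv)*** *Global optimality conditions.* Hiriart-Urruty (1989) characterized global minimizers of a difference of convex functions by inclusions of $\eta$-subdifferentials. Our gaps relax those inclusions by the factor $\kappa$.

***(v)*** *Perturbation and lower bounds.* Evaluating gradients at random nearby points is the idea of gradient sampling (Burke et al., 2005). The covering argument in our analysis is the one used for maximal ergodic inequalities. Theorem 5.7 hides a spherical cap, as in oracle bounds for the radii of convex bodies (Brieden et al., 2001). Theorem 5.8 hides a random walk, following Aldous (1983).

## 4. Proposed Methods

For $x\in\operatorname{dom}h$, define the model increment of the numerator and the weighted increment of the denominator:

$$m_x(d)\triangleq\langle\nabla f(x),d\rangle+\tfrac12\|d\|_c^2+h(x+d)-h(x),$$

$$\psi_x(d)\triangleq F(x)\,\big(g(x+d)-g(x)\big).$$

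Both are convex and vanish at $0$, and $m_x$ is separable.

▶ ***Block Coordinate Descent.*** For $k=1$, the two options below are the methods of Yuan (2022), with his proximal parameter absorbed into $c$. As he does, we assume that the subproblems have solutions.

> **Algorithm 1.** For $t=0,\dots,T-1$:
>
> **(S1)** Draw a uniformly random set $B$ of $k$ coordinates.
>
> **(S2)** Among vectors $d$ supported on $B$, let $d^t$ globally minimize one of the following.
> - **FCD:** $\big(f(x^t)+h(x^t)+m_{x^t}(d)\big)/g(x^t+d)$.
> - **PCD:** $m_{x^t}(d)-\psi_{x^t}(d)$.
>
> **(S3)** Set $x^{t+1}=x^t+d^t$.
>
> Return $x^{\bar t}$, with $\bar t$ uniform on $\{0,\dots,T-1\}$.

▶ ***Multiscale Subgradient Descent.*** This method is for $h=0$ and an $L$-Lipschitz gradient $\nabla f$.

> **Algorithm 2.** Fix $\alpha>0$ and put $\tau=\alpha/(n^2L)$. For $t=0,\dots,T-1$:
>
> **(S1)** With probability $\frac12$, draw $S$ uniformly from $\{0,\dots,n-1\}$. Otherwise take $S=2^jn$, where $j\ge1$ has probability $2^{-j}$.
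>
> **(S2)** Draw $w\sim\mathcal N(0,S\tau I)$ and obtain $s\in\partial g(x^t+w)$.
>
> **(S3)** Put $y=x^t-\frac1L\big(\nabla f(x^t)-F(x^t)s\big)$. Set $x^{t+1}=y$ if $F(y)<F(x^t)$, and $x^{t+1}=x^t$ otherwise.
>
> Return $z=x^{\bar t}+w$, with fresh draws: $\bar t$ uniform on $\{0,\dots,T-1\}$, $S$ uniform on $\{0,\dots,n-1\}$, and $w\sim\mathcal N(0,S\tau I)$.

**Remarks.** ***(i)*** Taking $S=0$ gives the usual proximal gradient-subgradient step. ***(ii)*** The heavy tail of $S$ lets the method detect distant pieces of $g$. ***(iii)*** The final perturbation moves the output away from nearby kinks.

## 5. Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Technical Preliminaries

**Definition 5.1** (Coordinate-Wise Gap). For a set $B$ of coordinates, let

$$\Gamma_B(x)\triangleq\sup_d\,[\psi_x(d_B)-m_x(d_B)],\qquad\Gamma(x)\triangleq\sum_{i=1}^n\Gamma_{\{i\}}(x).$$

We call $x$ a *coordinate-wise point* if $\Gamma(x)=0$. These are exactly the FCW-points, and also exactly the PCW-points, of Yuan (2022). We call $x$ a *directional point* if $F'(x;y-x)\ge0$ for all $y\in\operatorname{dom}h$.

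**Definition 5.2** (Dilated Gap). For $1\le\kappa<\infty$, let

$$\mathcal G_\kappa(x)\triangleq\sup_{d\in\mathbb R^n}\,[\kappa\,\psi_x(d/\kappa)-m_x(d)].$$

Define $\mathcal G_\infty(x)$ in the same way, with $F(x)g'(x;d)$ in place of $\kappa\psi_x(d/\kappa)$.

**Lemma 5.3** (What the Gap Certifies). *Let $x\in\operatorname{dom}h$.*

***(i)*** *$\mathcal G_\kappa(x)$ is nonnegative and non-increasing in $\kappa\in[1,\infty]$. The point $x$ is a directional point if and only if $\mathcal G_\infty(x)=0$.*

***(ii)*** *For finite $\kappa$, we have $\mathcal G_\kappa(x)\le\epsilon$ if and only if $\partial_\eta\psi_x(0)\subseteq\partial_{\kappa\eta+\epsilon}m_x(0)$ for every $\eta\ge0$.*

***(iii)*** *If $\kappa$ is finite and $\mathcal G_\kappa(x)\le\epsilon$, then for every $y\in\operatorname{dom}h$,*

$$F(y)\ge F(x)-\frac{\frac\kappa2\|y-x\|_c^2+H_\kappa(x,y)+\epsilon/\kappa}{g(y)},\tag{3}$$

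*where $H_\kappa(x,y)\triangleq\frac1\kappa[h(x+\kappa(y-x))-h(x)]-[h(y)-h(x)]\in[0,\infty]$.*

**Remarks.** ***(i)*** The term $H_\kappa$ vanishes when $h$ is affine on the segment from $x$ to $x+\kappa(y-x)$. For $h=0$ this holds for all $y$. For $h=\|\cdot\|_1$ it holds whenever $|y_i-x_i|\le|x_i|/\kappa$ on the support of $x$, with no restriction off the support. ***(ii)*** Part (ii) with $\kappa=1$ and $\epsilon=0$ is Hiriart-Urruty's condition for $0$ to minimize $m_x-\psi_x$ globally.

**Oracle model.** The algorithm knows $f$ and $h$ and has unlimited computing power. A *$k$-oracle* takes an affine subspace of dimension at most $k$ and returns $g$ and $\partial g$ at all of its points. Thus $k=0$ is a first-order oracle, and $k=1$ includes every exact line search. An iteration of Algorithm 1 uses one $k$-oracle call. An iteration of Algorithm 2 uses two $0$-oracle calls.

### 5.2 Optimality Analysis

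**Theorem 5.4** (Strength of Coordinate-Wise Points). *For $x\in\operatorname{dom}h$ and a uniformly random set $B$ of $k$ coordinates,*

$$\mathcal G_{n/k}(x)\le\tfrac nk\,\mathbb E_B[\Gamma_B(x)].$$

*In particular, $\mathcal G_n(x)\le\Gamma(x)$. Every coordinate-wise point is therefore a directional point, and satisfies (3) with $\kappa=n$ and $\epsilon=0$.*

**Remarks.** ***(i)*** No curvature or Lipschitz constant of $g$ appears. ***(ii)*** Local optimality gives no such bound. For any prescribed $\kappa$, the origin in the proof of Theorem 5.7(i) is a strict local minimizer with $\mathcal G_\kappa>1$.

### 5.3 Convergence Analysis

**Theorem 5.5** (Coordinate Descent).

***(i)*** *With either option, Algorithm 1 satisfies $\mathbb E[\mathcal G_{n/k}(x^{\bar t})]\le n\Lambda/(kT)$. For $k=1$, it also satisfies $\mathbb E[\Gamma(x^{\bar t})]\le n\Lambda/T$.*

***(ii)*** *If $h=0$, each PCD block subproblem can be replaced by at most $5^k$ exact line searches, and then $\mathbb E[\mathcal G_{4n/k}(x^{\bar t})]\le4n\Lambda/(kT)$.*

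**Theorem 5.6** (A Dimension-Free Number of Calls). *Let $h=0$, let $\nabla f$ be $L$-Lipschitz, and take $c_i=L$. Let $0<\epsilon\le\inf f$ and $0<\delta<1$. Run Algorithm 2 with $\alpha=\delta^2\epsilon/(1.2\cdot10^7)$ and $T\ge2\Lambda/(\alpha\delta)$. Then, with probability at least $1-\delta$,*

$$\mathcal G_\kappa(z)\le\epsilon\qquad\text{for }\kappa=6720\,n/\delta.$$

*Hence $\mathcal O\big(1+\Lambda/(\delta^3\epsilon)\big)$ first-order calls suffice.*

**Remarks.** ***(i)*** In this setting, $\mathcal G_\infty(z)=\max_{s\in\partial g(z)}\|\nabla f(z)-F(z)s\|^2/(2L)$. The unperturbed method needs $\Lambda/\epsilon$ steps to guarantee that this residual is at most $\epsilon$ for one subgradient. For fixed $\delta$, Theorem 5.6 controls all approximate subgradients with the same order of calls. ***(ii)*** The constants are not optimized. ***(iii)*** We count oracle calls. For structured $g$, a coordinate step can be cheaper than a full subgradient. ***(iv)*** We do not know whether the theorem extends to $h\neq0$.

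### 5.4 Lower Bounds

The algorithms in this subsection may be randomized, and $\hat x$ denotes their output. All instances have $c_i=1$ and $x^0=0$.

**Theorem 5.7** (The Dilation Factor Is Nearly Optimal). *Fix $1\le\kappa<\infty$ and an algorithm that makes at most $Q$ calls to a $k$-oracle.*

***(i)*** *There is an instance with $f=1+\frac12\|\cdot\|^2$, $h=0$ and $\Lambda=16\kappa$ on which*

$$\mathbb P\big[\mathcal G_\kappa(\hat x)<\tfrac1{32}\big]\le(Q+1)\,5^{k+1}e^{-n/(256\kappa)}.$$

***(ii)*** *If separability is dropped, there is an instance with $f$ quadratic, $h$ a multiple of $\|\cdot\|$ and $\Lambda=500\kappa$ on which*

$$\mathbb P\big[\mathcal G_\kappa(\hat x)\le1\big]\le(Q+1)\,5^{k+1}e^{-n/128}.$$

**Remarks.** ***(i)*** Success with probability $\frac12$ in part (i) requires

$$\kappa\ge\frac{n}{256\,[(k+1)\ln5+\ln(2Q+2)]}.$$

Among methods making polynomially many calls, CD is thus optimal in $\kappa$ up to a factor $\mathcal O(\log n)$. Block CD with $k\ge\log n$ is optimal up to a constant. ***(ii)*** For $h=0$, $f$ with Lipschitz gradient and $4\le\kappa\le n$, Theorems 5.5(ii) and 5.7(i) show that the number of line searches needed is $\exp(\Theta(n/\kappa))$, up to factors polynomial in $\kappa\Lambda/\epsilon$. ***(iii)*** These bounds concern general convex denominators. They do not exclude better methods for an explicitly given $g$.

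**Theorem 5.8** (The Cost of CD Is Optimal). *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $500\le\Lambda/\epsilon\le2^{n/400}$. For every algorithm making at most $c_0n\Lambda/\epsilon$ calls to a $1$-oracle, there is an instance with parameter $\Lambda$, with $f$ constant and $h$ the indicator of a box, on which*

$$\mathbb P[\hat x\in\operatorname{dom}h\text{ and }\Gamma(\hat x)\le\epsilon]\le\tfrac14.$$

**Remarks.** Together with Theorem 5.5(i), this shows that the complexity of reaching $\Gamma\le\epsilon$ is $\Theta(n\Lambda/\epsilon)$ in the stated range.

## References

- Aldous, D. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Beck, A. and Hallak, N. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.*, 2020.
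- Boţ, R. I., Dao, M. N., and Li, G. Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. *Math. Oper. Res.*, 2022.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- Burke, J. V., Lewis, A. S., and Overton, M. L. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 2005.
- Chen, Y., Sun, Y., and Yin, W. Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. *Math. Program.*, 2019.
- Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 1967.
- Hiriart-Urruty, J.-B. From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality. In *Nonsmooth Optimization and Related Topics*, 1989.
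- Kornowski, G. and Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- Pang, J.-S., Razaviyayn, M., and Alvarado, A. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 2017.
- Yuan, G. Coordinate descent methods for DC minimization: optimality conditions and global convergence. arXiv:2109.04228, 2021.
- Yuan, G. Coordinate descent methods for fractional minimization. arXiv:2201.12691, 2022.
- Zhang, N. and Li, Q. First-order algorithms for a class of fractional optimization problems. *SIAM J. Optim.*, 2022.

# Appendix

Appendix A covers Sections 5.1 and 5.2, Appendix B covers Section 5.3, and Appendix C covers Section 5.4.

We use two standard facts.

**(F1)** The unit sphere of an $r$-dimensional Euclidean space has a $\frac12$-net of at most $5^r$ points. The convex hull of such a net contains the ball of radius $\frac12$.

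**(F2)** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|e\|=1$, then $\mathbb P[\langle v,e\rangle\ge t]\le e^{-nt^2/2}$ for $t\ge0$ (Ball, 1997).

## A. Proofs for Sections 5.1 and 5.2

### A.1 Proof of Lemma 5.3

**(i)** The choice $d=0$ gives nonnegativity. Since $\psi_x$ is convex and $\psi_x(0)=0$, the quantity $\kappa\psi_x(d/\kappa)$ decreases to $F(x)g'(x;d)$ as $\kappa\to\infty$.

By the quotient rule, $x$ is a directional point if and only if

$$F(x)g'(x;d)\le\langle\nabla f(x),d\rangle+h'(x;d)\quad\text{whenever }x+d\in\operatorname{dom}h.$$

The right side equals $\inf_{t>0}m_x(td)/t$, and the left side is positively homogeneous in $d$. So the condition is equivalent to $F(x)g'(x;\cdot)\le m_x$, that is, to $\mathcal G_\infty(x)=0$.

**(ii)** A finite convex function is the supremum of its affine minorants. Hence

$$\kappa\psi_x(d/\kappa)=\sup\{\langle s,d\rangle-\kappa\eta:\ \eta\ge0,\ s\in\partial_\eta\psi_x(0)\}.$$

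Thus $\mathcal G_\kappa(x)\le\epsilon$ says exactly that $m_x(d)\ge\langle s,d\rangle-\kappa\eta-\epsilon$ for all such $\eta,s$ and all $d$.

**(iii)** Take $d=\kappa(y-x)$ in Definition 5.2, divide by $\kappa$, and use $F(x)g(x)=f(x)+h(x)$. This gives

$$F(x)g(y)\le f(x)+\langle\nabla f(x),y-x\rangle+h(y)+\tfrac\kappa2\|y-x\|_c^2+H_\kappa(x,y)+\tfrac\epsilon\kappa.$$

By convexity, the first two terms on the right sum to at most $f(y)$. Dividing by $g(y)$ gives (3). ∎

### A.2 Proof of Theorem 5.4

For any $d$ with $m_x(d)<\infty$,

$$\psi_x(\tfrac knd)\overset{(a)}\le\mathbb E_B[\psi_x(d_B)]\overset{(b)}\le\mathbb E_B[m_x(d_B)+\Gamma_B(x)]\overset{(c)}=\tfrac kn\,m_x(d)+\mathbb E_B[\Gamma_B(x)].$$

Step (a) is Jensen's inequality with $\mathbb E_B[d_B]=\frac knd$. Step (b) is Definition 5.1. Step (c) uses the separability of $m_x$. Multiply by $n/k$ and take the supremum over $d$. The remaining claims follow from Lemma 5.3. ∎

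## B. Proofs for Section 5.3

We first record a descent estimate. Suppose that $F(x)\le F(x^0)$, that (2) holds for $d$, and that $\psi_x(d)\ge m_x(d)$. Then

$$F(x+d)\le\frac{f(x)+h(x)+m_x(d)}{g(x+d)}=F(x)-\frac{\psi_x(d)-m_x(d)}{g(x+d)}\le F(x)-\frac{\psi_x(d)-m_x(d)}{\bar g}.\tag{4}$$

The last step is valid because the first two place $x+d$ in the initial level set.

### B.1 Proof of Theorem 5.5

**(i)** PCD maximizes $\psi_x-m_x$ over the block, and FCD minimizes the second expression in (4). In both cases, (4) gives

$$F(x^{t+1})\le F(x^t)-\Gamma_B(x^t)/\bar g.$$

Summing over $t$ yields $\mathbb E\,\mathbb E_B[\Gamma_B(x^{\bar t})]\le\Lambda/T$. Now apply Theorem 5.4. For $k=1$, note that $\mathbb E_B[\Gamma_B]=\Gamma/n$.

**(ii)** Take a net as in (F1) for the unit $\|\cdot\|_c$-sphere of the block $B$. Maximize $\psi_x-m_x$ along the line spanned by each net point, and make the best move. Let $\Gamma'_B(x)$ be its value. As in (i), $\mathbb E\,\mathbb E_B[\Gamma'_B(x^{\bar t})]\le\Lambda/T$.

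The function $u(d)=\psi_x(d)-\langle\nabla f(x),d\rangle$ is convex. By (F1), $d_B/4$ is a convex combination of net points scaled by $\|d_B\|_c/2$. Therefore

$$u(d_B/4)\le\Gamma'_B(x)+\tfrac18\|d_B\|_c^2.$$

Put $\kappa=4n/k$. Averaging over $B$ and applying Jensen's inequality gives

$$u(d/\kappa)\le\mathbb E_B[\Gamma'_B(x)]+\|d\|_c^2/(2\kappa).$$

Hence $\mathcal G_\kappa(x)\le\kappa\,\mathbb E_B[\Gamma'_B(x)]$, which proves the claim. ∎

### B.2 Proof of Theorem 5.6

The idea is that Gaussian averages of $g$ grow slowly around a point where the algorithm makes little progress. A maximal inequality turns this into a quadratic upper bound on $g$ around most nearby points.

**Step 1: most iterates make little progress.** Fix an iterate $x$ and put $\lambda=F(x)>0$. Define the convex function

$$u(d)=\psi_x(d)-\langle\nabla f(x),d\rangle,\qquad u(0)=0.$$

For the subgradient $s$ obtained at $x+w$, put $a=\lambda s-\nabla f(x)\in\partial u(w)$. The trial step is $a/L$. The subgradient inequality gives

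$$\psi_x(\tfrac aL)-m_x(\tfrac aL)\ \ge\ u(w)+\langle a,\tfrac aL-w\rangle-\tfrac{\|a\|^2}{2L}\ =\ u(w)-\tfrac L2\|w\|^2+\tfrac{\|a-Lw\|^2}{2L}\ \triangleq\ \Delta(w).\tag{5}$$

By (4), the iteration decreases $F$ by at least $\Delta(w)^+/\bar g$.

Call $x$ *quiet* if $\mathbb E[\Delta(w)^+]\le\alpha$, where the expectation is over (S1) and (S2). Summing the decreases and using Markov's inequality, we get

$$\mathbb P[x^{\bar t}\text{ is not quiet}]\le\Lambda/(\alpha T)\le\delta/2.$$

From now on, fix a quiet $x$.

**Step 2: Gaussian averages.** For real $S\ge0$, let $U(S)=\mathbb E[u(w)]$ with $w\sim\mathcal N(0,S\tau I)$. By Jensen's inequality, $U$ is nonnegative and non-decreasing. Note also that $\mathbb E[L\|w\|^2]=\alpha S/n$.

The value $S=2^jn$ is drawn with probability $2^{-j-1}$. So quietness and (5) give $U(2^jn)\le2^{j+1}\alpha+2^{j-1}\alpha$. Every $S\ge n$ satisfies $S\le2^jn\le2S$ for some $j\ge1$. Therefore

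$$U(S)\le5\alpha S/n\qquad\text{for all }S\ge n.\tag{6}$$

Let $W_0=0,W_1,\dots$ be a random walk with independent $\mathcal N(0,\tau I)$ increments. The output perturbation has the law of $w=W_S$, with $S$ independent and uniform on $\{0,\dots,n-1\}$. For this $w$,

$$\mathbb E[\Delta(w)^+]\le2\alpha,\qquad\mathbb E[L\|w\|^2]\le\alpha,\qquad\mathbb E[u(w)]\ge0.$$

Put $K(w)=\frac12u(2w)-u(w)$, which is nonnegative by convexity. From (5) and (6),

$$\mathbb E\,\frac{\|a-Lw\|^2}{2L}\le\tfrac52\alpha,\qquad\mathbb E|u(w)|\le2\,\mathbb E[u(w)^+]\le5\alpha,\qquad\mathbb E[K(w)]\le\tfrac12U(4n)\le10\alpha.$$

Let $\beta=60\alpha/\delta$. By Markov's inequality, with probability at least $1-20\alpha/\beta$,

$$\max\Big\{L\|w\|^2,\ \frac{\|a-Lw\|^2}{2L},\ |u(w)|,\ K(w)\Big\}\le\beta.\tag{7}$$

**Step 3: a maximal inequality.** For a fixed point $y$ and an integer $\ell\ge1$, let

$$J_\ell(y)=\mathbb E[u(y+W_\ell)]-u(y)\ge0.$$

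Call $y$ *bad* if $J_\ell(y)>\beta\ell/n$ for some $\ell\le n$, and let $\ell(y)$ be the least such $\ell$. If $y$ is not bad, put $\ell(y)=1$.

Define stopping times by $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+\ell(W_{\sigma_i})$. Let $\sigma_*$ be the first of them that is at least $n$, so that $\sigma_*\le2n$. The intervals $[\sigma_i,\sigma_{i+1})$ cover $\{0,\dots,n-1\}$. An interval that starts at a point which is not bad contains only that one time. So every time $j<n$ at which $W_j$ is bad lies in an interval that starts at a bad point. It follows that

$$10\alpha\overset{(a)}\ge U(2n)\overset{(b)}\ge\mathbb E[u(W_{\sigma_*})]\overset{(c)}=\mathbb E\sum_{i:\,\sigma_i<n}J_{\ell(W_{\sigma_i})}(W_{\sigma_i})\ \ge\ \frac\beta n\,\mathbb E\,\#\{j<n:W_j\text{ is bad}\}.$$

Step (a) is (6). Step (b) is optional stopping for the submartingale $u(W_j)$. Step (c) is the strong Markov property. We conclude that $\mathbb P[w\text{ is bad}]\le10\alpha/\beta$.

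Thus, with probability at least $1-30\alpha/\beta=1-\delta/2$, the point $w$ satisfies (7) and is not bad. Fix such a $w$. For $\ell>n$, convexity gives $u(w+W_\ell)\le\frac12u(2w)+\frac12u(2W_\ell)$. Hence

$$J_\ell(w)\le K(w)+\tfrac12U(4\ell)\le\beta+10\alpha\ell/n.$$

Combining the two ranges of $\ell$, we obtain

$$J_\ell(w)\le2\beta\ell/n\qquad\text{for every }\ell\ge1.\tag{8}$$

**Step 4: from averages to every direction.** Let $z=x+w$, and define

$$R(d)=u(w+d)-u(w)-\langle a,d\rangle=\lambda\,[g(z+d)-g(z)-\langle s,d\rangle].$$

This function is convex and nonnegative, and $R(0)=0$. It is therefore non-decreasing along rays from $0$. For $d\ne0$, put $e=d/\|d\|$ and $\ell=\lceil\|d\|^2/\tau\rceil$. Then

$$J_\ell(w)=\mathbb E[R(W_\ell)]\overset{(a)}\ge\mathbb E[R(\langle W_\ell,e\rangle e)]\ge\mathbb P[\langle W_\ell,e\rangle\ge\|d\|]\,R(d)\overset{(b)}\ge\tfrac17R(d).$$

Step (a) is Jensen's inequality conditional on $\langle W_\ell,e\rangle$. Step (b) uses $\ell\tau\ge\|d\|^2$ and $\mathbb P[\mathcal N(0,1)\ge1]>\frac17$. By (8) and the value of $\tau$,

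$$R(d)\le14\,\frac\beta\alpha\,nL\|d\|^2+\frac{14\beta}n\qquad\text{for all }d\in\mathbb R^n.\tag{9}$$

**Step 5: passing from $F(x)$ to $F(z)$.** Let $\lambda'=F(z)$. We have

$$f(z)-\lambda g(z)=[f(z)-f(x)-\langle\nabla f(x),w\rangle]-u(w).$$

By (7), this is at most $\frac32\beta$ in absolute value. Since $f(z)\ge\epsilon\ge3\beta$,

$$|1-\lambda/\lambda'|\le\frac{3\beta}{2f(z)}\le\frac12,\qquad\text{and so}\quad\lambda'\le2\lambda.$$

The function $\frac L2\|\cdot\|^2-f$ has an $L$-Lipschitz gradient. Therefore

$$\|\lambda s-\nabla f(z)\|\le\|a-Lw\|+L\|w\|\le(\sqrt2+1)\sqrt{L\beta}.$$

Since $f\ge0$, we also have $\|\nabla f(z)\|^2\le2Lf(z)$. Put

$$b\triangleq\lambda's-\nabla f(z)=\frac{\lambda'}\lambda\Big[\lambda s-\nabla f(z)+\Big(1-\frac\lambda{\lambda'}\Big)\nabla f(z)\Big].$$

The preceding bounds give $\|b\|\le2\big(\sqrt2+1+\sqrt{3/2}\big)\sqrt{L\beta}\le8\sqrt{L\beta}$.

Finally, take $\kappa=112n\beta/\alpha=6720n/\delta$. By (9),

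$$\begin{aligned}\mathcal G_\kappa(z)&=\sup_d\Big[\langle b,d\rangle+\kappa\tfrac{\lambda'}\lambda R(d/\kappa)-\tfrac L2\|d\|^2\Big]\\&\le\sup_d\Big[\langle b,d\rangle-\tfrac L4\|d\|^2\Big]+\frac{28\beta\kappa}n\\&\le64\beta+3136\,\frac{\beta^2}\alpha\ \le\ \frac{3200\cdot3600\,\alpha}{\delta^2}\ \le\ \epsilon.\end{aligned}$$

The two failure probabilities sum to at most $\delta$. ∎

## C. Proofs for Section 5.4

In each proof we draw the instance at random and bound the success probability of a deterministic algorithm. Averaging over the algorithm's random choices then gives a single instance with the same bound. The output is treated as one additional query.

### C.1 Proof of Theorem 5.7

Let $v$ be uniform on the unit sphere, write $r=\|x\|$, and define

$$\mathcal K=\{x:|\langle v,x\rangle|\le\omega r\}.$$

In both constructions, $g$ agrees on a neighborhood of $\mathcal K$ with a function $g_0$ that does not depend on $v$.

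Run the algorithm on $g_0$. This produces at most $Q+1$ fixed affine subspaces, each with a linear span of dimension at most $k+1$. If such a span is not contained in $\mathcal K$, the projection of $v$ onto it has norm greater than $\omega$. By (F1), some point $e$ of a net of its unit sphere then has $\langle v,e\rangle\ge\omega/2$. By (F2), this happens for some query with probability at most

$$(Q+1)\,5^{k+1}e^{-n\omega^2/8}.$$

Outside this event, the runs on $g$ and $g_0$ coincide, and $\hat x\in\mathcal K$. It remains to bound the gap from below on $\mathcal K$.

**(i)** Take $\omega^2=1/(32\kappa)$ and

$$g_0(x)=\max\Big\{1,\frac{1+r}2\Big\},\qquad g(x)=\max\Big\{g_0(x),\frac{\langle v,x\rangle}{2\omega}\Big\}.$$

On $\mathcal K$, the second term of $g$ is at most $r/2<g_0(x)$, as required.

We have $F(0)=1$, and $f>g_0$ away from $0$. So any nonzero $x$ with $F(x)\le1$ satisfies $r^2/2\le g(x)\le r/(2\omega)$. This gives $r\le1/\omega$ and $g(x)\le16\kappa$. Hence $\Lambda=16\kappa$ is admissible.

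Let $x\in\mathcal K$. Recall that $\mathcal G_\kappa(x)\ge\mathcal G_\infty(x)\ge\frac12\|x-F(x)s\|^2$ for every $s\in\partial g(x)$.

- If $r\ge1$, take $s=x/(2r)$. Then $\|x-F(x)s\|=(r+r^2/2-1)/(1+r)\ge\frac14$.
- If $\frac14\le r<1$, take $s=0$. Then $\|x-F(x)s\|\ge\frac14$.
- If $r<\frac14$, then $g(x)=1$ and $F(x)\ge1$. Take $d=v/(2\omega)$, so that $\|d\|^2=8\kappa$ and $|\langle x,d\rangle|\le\frac18$. Then $g(x+d/\kappa)\ge8-\frac18$, and $\mathcal G_\kappa(x)\ge\frac{55}8\kappa-\frac18-4\kappa>1$.

Thus $\mathcal G_\kappa\ge\frac1{32}$ on $\mathcal K$.

**(ii)** Take $\omega=\frac14$, $M=10\sqrt\kappa$, $f(x)=M^2+r^2/2$, $h(x)=Mr$, and

$$g_0(x)=M^2+Mr/2,\qquad g(x)=\max\{g_0(x),\ M^2-1+2M\langle v,x\rangle\}.$$

The second term of $g$ is strictly below $g_0$ on $\mathcal K$. Again $F(0)=1$. If $F(x)\le1$, then $r^2/2+Mr\le2Mr$, so $r\le2M$ and $g(x)\le5M^2=500\kappa$.

Let $x\in\mathcal K$. Direct expansion gives $1\le F(x)\le1+r/M$.

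- If $r\ge4/M$, take $d=-tx/r$ with $t=4/M$. Using $g\ge g_0$,
$$\mathcal G_\kappa(x)\ge t\big(M+r-\tfrac12MF(x)\big)-\tfrac12t^2\ge\tfrac12tM-\tfrac12t^2>1.$$
- If $r<4/M$, take $d=Mv$. Then $g(x)\le M^2+2$ and $g(x+d/\kappa)\ge M^2+197$. Also $m_x(d)\le4+\frac32M^2$. Hence $\mathcal G_\kappa(x)\ge195\kappa-4-150\kappa>1$. ∎

### C.2 Proof of Theorem 5.8

Replacing each of $f,h,g$ by its rescaling $x\mapsto\mu f(x/\sqrt\mu)$, and likewise for $h$ and $g$, multiplies $\Gamma$ and $\Lambda$ by $\mu$ and preserves $c$. We may therefore assume $\epsilon=\frac1{50}$. Put $N=\lfloor\Lambda\rfloor$, so that $10\le N\le2^{n/400}$. For suitable $c_0$ and $n_0$, the number $Q$ of queries, including the output, satisfies $Q\le nN/2000$.

**Step 1: the instance.** Let $z^0=0,z^1,\dots,z^N$ be the walk on $\{0,1\}^n$ that flips an independent uniformly random coordinate at each step. Put $C=100(n+N)$ and

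$$\phi_t(x)=-t+6^t\|x-z^t\|_1,\qquad g_t(x)=C+2\cdot6^N\sum_i\operatorname{dist}(x_i,[0,1])-\min_{j\le t}\phi_j(x).$$

Let $f=C$, let $h$ be the indicator of $[0,1]^n$, and let $g=g_N$.

For $j\le N$, the function $2\cdot6^N\operatorname{dist}(x_i,[0,1])-6^j|x_i-z^j_i|$ is convex in $x_i$. So each $g_t$ is a maximum of convex functions, and is convex. The term $j=0$ shows that $g\ge C-n>0$.

On the box we have $g\le C+N$, and hence $F\ge C/(C+N)\ge0.99$. Since $F(0)\le1$, we may take $\bar g=C+N$ and obtain $\bar g\,(F(0)-F^\star)\le N\le\Lambda$.

**Step 2: what a query reveals.** Say that a vertex of the cube is *near* a set if its $\ell_1$-distance from the set is less than $\frac12$. Suppose that $\phi_{t+j}(x)\le\phi_t(x)$ for some $j\ge1$. Since $\|z^{t+j}-z^t\|_1\le j$, the triangle inequality gives

$$\|x-z^{t+j}\|_1\le\frac{2j}{6^j-1}<\frac12.\tag{10}$$

Consequently, if none of $z^{t+1},\dots,z^N$ is near a line, then $g=g_t$ on a neighborhood of that line.

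At most two vertices are near any line. To see this, let $p$ index a largest entry, in magnitude, of the line's direction. Suppose that distinct vertices $z,z'$ with $z_p=z'_p$ are near the line. Let $z+e$ and $z'+e'$ be points of the line with $\|e\|_1,\|e'\|_1<\frac12$. Choose $i$ with $z_i\ne z'_i$. The two points differ by no more in coordinate $i$ than in coordinate $p$. So

$$1\le|e_p|+|e'_p|+|e_i|+|e'_i|<1,$$

a contradiction. A near vertex is therefore determined by its $p$-th entry.

**Step 3: success requires finding $z^N$.** Let $x$ lie in the box, and suppose that $\min_j\phi_j(x)$ is attained at some $t<N$. Put $D=6^t\|x-z^t\|_1$.

- Suppose $D>\frac1{20}$. Resetting $x_i$ to $z^t_i$ shows that $\Gamma_{\{i\}}(x)\ge(0.99-0.5)\,6^t|x_i-z_i^t|$. Summing over $i$ gives $\Gamma(x)>\frac1{50}$.
- Suppose $D\le\frac1{20}$. Let $i$ be the coordinate flipped at step $t+1$, and reset $x_i$ to $z_i^{t+1}$. This increases $g$ by at least $1-5D\ge\frac34$. So $\Gamma(x)\ge0.99\cdot\frac34-\frac12>\frac1{50}$.

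A successful output therefore satisfies $\phi_N(\hat x)<\phi_{N-1}(\hat x)$. By (10), $z^N$ is near $\hat x$.

**Step 4: the walk is hard to predict.** Let $p_j$ be the largest probability that the walk is at a given vertex after $j$ steps. This is non-increasing in $j$.

Suppose that the target differs from the start on a set $Z$ of coordinates. We may assume $|Z|\le j$. To reach the target, each coordinate outside $Z$ must be flipped an even number of times. So at least $\lceil j/2\rceil$ steps must use a coordinate that lies in $Z$ or was used earlier. Each step does so with conditional probability at most $2j/n$. Hence $p_j\le2^j(2j/n)^{\lceil j/2\rceil}$, and

$$2^jp_j\le(32j/n)^{\lceil j/2\rceil}.$$

With $j_0=\lfloor n/128\rfloor$, this gives

$$\sum_{j=1}^{j_0}2^jp_j\le\frac{32}n\sum_{j\ge1}j\,4^{1-\lceil j/2\rceil}\le\frac{185}n,\qquad p_j\le4^{-j_0}\quad(j\ge j_0).\tag{11}$$

**Step 5: counting records.** Let $t(q)$ be the largest $t$ such that $z^t$ is near one of the first $q$ queries, or $0$ if there is none. Let $E_q^{t}$ be the $q$-th query made when the algorithm is run on $g_t$. It depends only on $z^0,\dots,z^t$. By Step 2 and induction, the actual $q$-th query is $E_q^{t(q-1)}$.

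By Step 3, success implies $t(Q)=N$. List the times $q_1<\dots<q_m$ at which $t(\cdot)$ increases, and its successive values $0=t_0<t_1<\dots<t_m=N$. For every $i$, the vertex $z^{t_i}$ is near $E_{q_i}^{t_{i-1}}$. For fixed indices, and conditionally on $z^0,\dots,z^{t_{i-1}}$, this event has probability at most $2p_{t_i-t_{i-1}}$.

By (11) and a union bound, the probability that some increment $t_i-t_{i-1}$ exceeds $j_0$ is at most $2QN^24^{-j_0}$. This tends to $0$ as $n\to\infty$, uniformly over $N\le2^{n/400}$.

The probability of success with all increments at most $j_0$ is at most

$$\sum_m\binom Qm\sum_{\substack{j_1+\dots+j_m=N\\1\le j_i\le j_0}}\ \prod_{i=1}^m2p_{j_i}\ \overset{(a)}\le\ 2^{-N}\Big(1+\frac{370}n\Big)^Q\ \overset{(b)}\le\ e^{-N/2}\le e^{-5}.$$

Step (a) inserts the factor $2^{j_1+\dots+j_m-N}=1$ and applies (11). Step (b) uses $Q\le nN/2000$. For $n\ge n_0$, the two probabilities sum to less than $\frac14$. ∎
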